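# How Much Can Questions Help Thompson Sampling? A Fourth-Root Law for Conversational Bandits with Adaptive Arm Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. lowered the regret bound of conversational Thompson sampling from $\widetilde O(d^{3/2}\sqrt T)$ to $\widetilde O(d\sqrt T)$ by randomly perturbing key terms and selecting among them by expected value of information (EVOI). We determine how far this approach can go. Let $\rho=b\sigma^2d$, where $b\le1$ is the question rate and $\sigma^2\in[1/d,1]$ is the perturbation variance. For adaptively chosen arm sets, untruncated perturbations and $T\ge d^7$, we find the best worst-case regret over *all* query selection rules and *all* data-dependent posterior inflations, up to logarithmic factors in $T$. With $K\le e^d$ randomly perturbed key terms and $\rho\le1$, it is

$$d\sqrt T\cdot\min\left\{\sqrt d,\ \rho^{-1/4}+(\rho\log K)^{-1/2}\right\}.$$

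If the recommender may aim a perturbation of the same size, the last term disappears. The resulting fourth-root law is attained by an efficient query rule that leaves the sampler unchanged. For polynomial $K$ and $T$, this rule beats every way of selecting among randomly perturbed key terms, including exact EVOI, by a factor of up to $\widetilde\Omega(d^{1/4})$. These lower bounds concern Thompson sampling, rather than arbitrary learners, and use exponentially large arm sets.

## CCS Concepts

• **Theory of computation** → **Online learning theory**; • **Information systems** → **Recommender systems**.

## Keywords

Conversational Bandits, Thompson Sampling, Query Selection, Lower Bounds

## 1 Introduction

A conversational recommender learns from two kinds of feedback: reactions to the items it shows, and answers to occasional questions about key terms. Thompson sampling is an attractive way to choose the items, because it needs only one linear optimization per round. Its weakness is its worst-case guarantee. In dimension $d$ over $T$ rounds, the regret bound is $\widetilde O(d^{3/2}\sqrt T)$ [3, 4], against $\widetilde O(d\sqrt T)$ for LinUCB [2].

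Li et al. [1] use questions to reduce this bound. Their algorithm `ConTS-EVOI` adds Gaussian noise of variance $\sigma^2$ to each coordinate of $K$ key terms, and selects one by a gradient-based form of EVOI. Their $\widetilde O(d\sqrt T)$ bound treats $\sigma$ and the question rate $b$ as constants. A perturbed key term has squared length about $\sigma^2d$, whereas an item has length one. The natural measure of the amount of conversation is therefore

$$\rho=b\sigma^2d .$$

In these units their bound is $\widetilde O(d^{3/2}\sqrt{T\log K/\rho})$. It improves on non-conversational Thompson sampling only when $\rho\gg1$, that is, when questions carry more energy than recommendations. They also pose the problem of finding query selection strategies that change the order of regret. This leads us to ask: *for a given amount of conversation, how small can query selection make the regret of Thompson sampling?*

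We answer this question for arm sets that may depend on the user and on past feedback. Our contributions are the following.

- **A lower bound for every query rule.** For $\rho\le1$ and $T\ge d^4$, every conversational Thompson sampler has worst-case regret $\widetilde\Omega(d\sqrt T\min\{\sqrt d,\rho^{-1/4}\})$. The inflation may depend on all the data and on the current arm set.
- **A stronger lower bound for random smoothing.** In the same range, selecting among $K$ randomly perturbed key terms forces regret $\widetilde\Omega(d\sqrt T\min\{\sqrt d,(\rho\log K)^{-1/2}\})$. This applies to `ConTS-EVOI` and to any refinement of its selection criterion.
- **A matching algorithm.** For $d^{-2}\le\rho\le1$, $T\ge d^7$ and untruncated perturbations, our algorithm `ConTS-Probe` has regret $\widetilde O(d\sqrt T(\rho^{-1/4}+(\rho\log K)^{-1/2}))$. With aimed perturbations it has regret $\widetilde O(d\sqrt T\rho^{-1/4})$.

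Thus aimed questions begin to improve the order of regret at $\rho\approx d^{-2}$. Random perturbations of polynomially many key terms begin to do so only at $\rho\approx d^{-1}$.

## 2 Related Work

Our results connect two lines of research.

The first is *conversational bandits*, introduced by Zhang et al. [15] and combined with Thompson sampling by S. Li et al. [11]. Wang et al. [13] explore with a barycentric spanner of the key terms. After [1], Liu et al. [12] gave further UCB-type algorithms with $\widetilde O(\sqrt{dT})$ bounds, together with an $\Omega(\sqrt{dT})$ lower bound. That lower bound does not depend on $b$, $\sigma$ or $K$. The upper bounds in [1, 12, 13] use questions to raise the smallest eigenvalue of the design matrix. Our algorithm uses them to search for the particular directions in which the sampler is wrong.

The second is the *frequentist regret of linear Thompson sampling*. The $d^{3/2}$ bound is due to Agrawal and Goyal [4], and we use the regret decomposition of Abeille and Lazaric [3]. Hamidi and Bayati [9] show that inflation is needed, by presenting an underestimated arm aligned with the estimation error. Our lower bounds start from their idea. The extra $\sqrt d$ can be removed by changing the sampling distribution, as in Feel-Good Thompson sampling [14] or, for fixed arm sets, the samplers of Gopalan [8]. We keep the sampler and change only its data. We borrow from [8] the comparison of fresh regression noise with the sampling perturbation in convex order.

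Jin [10] determines the minimax regret with adaptive arm sets, without conversations. His lower bound hides the posterior error among indistinguishable alternatives and takes products of such menus. His upper bound charges repairs of a ridge estimate to a budget of order $d$. Both ideas appear below. Our new ingredients are decoys that defeat all inflations at once, a trap that survives arbitrary questions, and a way to find repairs at a cost that decreases with the inflation.

## 3 Background and Problem Formulation

We write $\|x\|_V=\sqrt{x^\top Vx}$, $a_+=\max\{a,0\}$ and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants, and $G$ denotes a standard Gaussian variable or vector. Tildes hide powers of $\log T$ only. Throughout,

$$T\ge d\ge2,\qquad 0<b\le1,\qquad d^{-1/2}\le\sigma\le1,\qquad 2\le K\le e^d .$$

### 3.1 Conversational Bandits

The user has an unknown preference vector $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le1$. In round $t$, the environment reveals a finite set $\mathcal A_t$ of unit vectors. As in [10], this set may depend on $\theta^*$, the past interaction and private randomness. If $\lfloor bt\rfloor>\lfloor b(t-1)\rfloor$, the learner asks one question. It then recommends an arm $a_t\in\mathcal A_t$.

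A question or arm with feature vector $z$ returns $z^\top\theta^*+\eta$, where $\eta$ is conditionally centered and 1-sub-Gaussian. The regret is

$$R(T)=\sum_{t=1}^T\big(h_t(\theta^*)-a_t^\top\theta^*\big),\qquad h_t(\theta)=\max_{x\in\mathcal A_t}x^\top\theta .$$

### 3.2 Smoothed Key Terms

The key terms are arbitrary fixed unit vectors $x_1,\dots,x_K$.

**Definition 1.** Under *random smoothing*, fresh independent $\varepsilon_k\sim\mathcal N(0,\sigma^2I)$ are drawn for each question. The learner sees all the vectors $\widetilde x_k=x_k+\varepsilon_k$ and asks about one. Under *aimed smoothing*, the learner asks about $x_k+\varepsilon$, where it chooses $k$ and draws $\varepsilon$ from any distribution with $\mathbb E\|\varepsilon\|^2\le\sigma^2d$. We set $\kappa=\log K$ in the first model and $\kappa=d$ in the second.

Aimed smoothing is a natural variant, since in [1] the recommender generates the perturbations itself.

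Since $\mathbb Ee^{\|G\|^2/4}=2^{d/2}$, we have $\mathbb E\max_k\|\varepsilon_k\|^2\le4\sigma^2\log(K2^{d/2})$. Hence $\mathbb E\max_k\|\widetilde x_k\|^2\le13\sigma^2d$. In both models, each question $z$ and the total *question energy* $Q=\sum\|z\|^2$ therefore satisfy

$$\mathbb E\big[\|z\|^2\mid\text{past}\big]\le13\sigma^2d,\qquad \mathbb EQ\le13\rho T.\tag{1}$$

Li et al. truncate each coordinate of $\varepsilon_k$ to $[-R,R]$. Our lower bounds hold for every $R$, because they use only the independence of the perturbations and the moment bounds above. Our upper bounds extend to $R\ge\sigma\sqrt{2\log(2dKT^2)}$, where the truncated and untruncated runs can be coupled to agree with probability $1-1/T$.

### 3.3 Conversational Thompson Samplers

List all observations, both questions and arms, in order as $(z_j,y_j)$. Set

$$V_j=\lambda I+\sum_{l<j}z_lz_l^\top,\qquad \widehat\theta_j=V_j^{-1}\sum_{l<j}y_lz_l,\qquad \delta_j=\theta^*-\widehat\theta_j .$$

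The subscript $[t]$ denotes the value just before the recommendation of round $t$.

**Definition 2.** A *conversational Thompson sampler* fixes $\lambda\in(0,d]$, selects questions by an arbitrary rule, and recommends a maximizer over $\mathcal A_t$ of $x^\top\widetilde\theta_t$, where

$$\widetilde\theta_t=\widehat\theta_{[t]}+\nu_tV_{[t]}^{-1/2}g_t,\qquad g_t\sim\mathcal N(0,I).$$

The *inflation* $\nu_t\ge0$ may be any randomized function of what the learner has seen before drawing $g_t$.

This class contains `ConTS-EVOI` with $\lambda\le d$, and also greedy recommendation. Let $\mathfrak R$ be the infimum, over the class, of the worst-case expected regret.

## 4 Key Techniques

This section gives the intuition and ignores logarithms.

### 4.1 Finding What the Sampler Misses

Fix an inflation $\nu$ and let $H_t=\mathbb E_{g_t}h_t(\widetilde\theta_t)$. Sampling costs about $\nu d\sqrt T$. The remaining regret is the sum of the *deficits* $h_t(\theta^*)-H_t$.

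A positive deficit means that noise of covariance $\nu^2V^{-1}$ is too weak to make any arm look as good as the best arm really is. A fresh estimate with that much noise can therefore expose an underestimated direction. On an eigenspace of $V$ with eigenvalue $\Lambda$, such an estimate needs energy only $d\Lambda/\nu^2$. Correcting the exposed direction needs a further $d\Lambda/\kappa$.

Correcting a deficit $\Gamma$ uses up $\Lambda\Gamma^2$ of the total prediction-error budget of ridge regression, which is about $d$. With energy $\rho T$ available, the deficits therefore sum to about $d\sqrt{T/\rho}\,(1/\nu+1/\sqrt\kappa)$. Balancing against the sampling cost gives $\nu=\rho^{-1/4}$.

### 4.2 Hiding a Good Arm Behind Decoys

After $\ell$ observations per coordinate, the estimation error has length $\Delta\approx\sqrt{d/\ell}$. We hide its direction among about $e^N$ *trap arms*. We also offer many *decoys* of value zero in a separate subspace.

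Sampling lifts the best trap arm by about $\nu\sqrt{N/\ell}$ and the best decoy by about $\nu d/\sqrt T$. Both are proportional to $\nu$, so the decoys win at every inflation once $\ell\approx TN/d^2$. Questions need energy $N\ell$ to locate the good arm. Setting $N\ell\approx\rho T$ gives regret $T\Delta\approx d\sqrt T\rho^{-1/4}$.

## 5 Algorithm Design

`ConTS-Probe` asks two kinds of question.

A *probe* is $x_1+\varepsilon_1$ with $\varepsilon_1\sim\mathcal N(0,\sigma^2I)$.

A question *steered toward* $v$ uses the direction $\bar v=v/\|v\|$, or any unit vector if $v=0$. Under random smoothing, it is the $\widetilde x_k$ that maximizes $|\bar v^\top\varepsilon_k|$. Under aimed smoothing, it is $x_1\pm\sigma\sqrt d\,\bar v$ with a fair random sign.

For an inflation $\nu\ge1$, define

$$L=\lceil\log_2T\rceil,\qquad\Lambda_i=2^id\nu^2,\qquad m_i=\left\lceil\frac{128L^2\Lambda_i}{\sigma^2\nu^2}\right\rceil,\qquad B_i=\left\lceil\frac{2Lm_i}b\right\rceil .$$

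Let $P_{t,i}$ project onto the eigenvectors of $V_{[t]}$ with eigenvalues in $[\Lambda_i,2\Lambda_i)$.

---

**Algorithm 1:** `ConTS-Probe`

**Arm selection.** Follow Definition 2 with $\lambda=d$ and $\nu_t=\nu$.

**Key term selection.** Deal the questions cyclically to threads $i=0,\dots,L-1$. Thread $i$ cuts time into blocks of $B_i$ rounds. In each block after the first, it does the following.

1. Draw a round $s$ uniformly from the previous block.
2. Ask $m_i$ probes, and let $W$ be their Gram matrix.
3. If $W\succeq\frac14\sigma^2m_iI$, compute the least-squares estimate $\theta'$ from these probes alone, and set
$$u\in\arg\max_{x\in\mathcal A_s}x^\top\big(\widehat\theta_{[s]}+LP_{s,i}(\theta'-\widehat\theta_{[s]})\big),\qquad v=P_{s,i}u .$$
Otherwise set $v=0$.
4. Ask $m_i$ questions steered toward $v$.

All other questions are probes.

---

Each full block gives thread $i$ at least $2m_i$ questions, so the schedule is feasible. Beyond generating the questions, a block costs one regression, one eigendecomposition and one linear optimization.

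## 6 Theoretical Analysis

Theorem 1 is proved in Appendix B, and Theorems 2 and 3 in Appendix C.

**Theorem 1** (Regret of `ConTS-Probe`). *In either smoothing model, for every $\nu\ge1$ and every environment,*

$$\mathbb ER(T)\le C\log^3T\left[\nu d\sqrt T+d\sqrt{\frac T\rho}\left(\frac1\nu+\frac1{\sqrt\kappa}\right)+\frac{\nu^2d^2}\rho\right].$$

**Theorem 2** (Lower bound for every query rule). *Let $\rho\le1$ and $T\ge d^4$. In either smoothing model, every conversational Thompson sampler has an environment, with adaptive arm sets and standard Gaussian noise, in which*

$$\mathbb ER(T)\ge c\,d\sqrt T\min\left\{\sqrt{d/\log d},\ (\rho\log d)^{-1/4}\right\}.$$

**Theorem 3** (Lower bound for random smoothing). *Let $\rho\le1$ and $T\ge d^4$. Under random smoothing, every conversational Thompson sampler has such an environment in which*

$$\mathbb ER(T)\ge c\,d\sqrt T\min\left\{\sqrt{d/\log d},\ (\rho\log K)^{-1/2}\right\}.$$

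The two ends of the range of $\rho$ are covered by standard arguments, for which we claim no novelty.

**Proposition 4.** *In either smoothing model:*

*(a) $\mathfrak R\le Cd^{3/2}\sqrt T\log T$.*

*(b) $\mathfrak R\le C\big(d\sqrt{T\log T/\rho}+d^2/\rho\big)$.*

*(c) If $T\ge d^2$, every learner has worst-case expected regret at least $cd\sqrt{T/(1+\rho)}$.*

**Corollary 5.** *For adaptive arm sets and $T\ge d^7$,*

$$\mathfrak R=\begin{cases}\widetilde\Theta\Big(d\sqrt T\min\big\{\sqrt d,\ \rho^{-1/4}+(\rho\kappa)^{-1/2}\big\}\Big),&\rho\le1,\\[4pt] \widetilde\Theta\big(d\sqrt{T/\rho}\big),&\rho\ge1.\end{cases}$$

PROOF. For $d^{-2}\le\rho\le1$, use Proposition 4(a) and Theorem 1 with $\nu=\rho^{-1/4}$. The additive term $d^2\rho^{-3/2}$ is at most $d\sqrt T\rho^{-1/4}$ because $T\ge d^7$. For $\rho<d^{-2}$, Proposition 4(a) suffices.

Theorems 2 and 3 give the matching lower bounds. Under aimed smoothing only Theorem 2 is needed, since $(\rho d)^{-1/2}\le\rho^{-1/4}$ when $\rho\ge d^{-2}$. For $\rho\ge1$, use Proposition 4(b) and (c). $\square$

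**Table 1: Regret of conversational Thompson sampling divided by $\sqrt T$, up to logarithms, for $K$ and $T\ge d^7$ polynomial in $d$.**

| | $\rho\le1$ | $\rho=1/d$ | $\rho=1$ | $\rho\asymp d$ |
|---|---|---|---|---|
| Upper bounds in [1, 4] | $d^{3/2}$ | $d^{3/2}$ | $d^{3/2}$ | $d$ |
| Lower bound in [12] | $\sqrt d$ | $\sqrt d$ | $\sqrt d$ | $\sqrt d$ |
| Optimum, random smoothing | $\min\{d^{3/2},d\rho^{-1/2}\}$ | $d^{3/2}$ | $d$ | $\sqrt d$ |
| Optimum, aimed smoothing | $\min\{d^{3/2},d\rho^{-1/4}\}$ | $d^{5/4}$ | $d$ | $\sqrt d$ |

Table 1 has three consequences for the approach of [1]. First, for constant $b$ and $\sigma$, its Thompson sampling bound can be improved by a factor $\sqrt d$, and no further up to logarithms. Second, with polynomially many randomly perturbed key terms, no selection criterion improves on probes alone by more than logarithmic factors. Third, query design does change the order of regret once perturbations can be aimed. Random smoothing matches this only when $\log K=\widetilde\Omega(\rho^{-1/2})$, for $\rho$ polynomially larger than $d^{-2}$.

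## 7 Conclusion

For adaptive arm sets and $T\ge d^7$, we determined the best regret of conversational Thompson sampling up to logarithmic factors. The results are theoretical, and we have not optimized the constants. The hard instances use one adaptively chosen arm set of exponential size. We do not determine the rates for oblivious or small arm sets.

## References

[1] Z. Li, M. Liu, X. Dai, and J. C. S. Lui. Towards efficient conversational recommendations: Expected value of information meets bandit learning. *WWW*, 2025.

[2] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[3] M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.

[4] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

[5] E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

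[6] K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.

[7] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[8] A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

[9] N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

[10] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

[11] S. Li, W. Lei, Q. Wu, X. He, P. Jiang, and T.-S. Chua. Seamlessly unifying attributes and items: Conversational recommendation for cold-start users. *ACM TOIS*, 2021.

[12] M. Liu, Z. Li, X. Dai, and J. C. S. Lui. Leveraging the power of conversations: Optimal key term selection in conversational contextual bandits. *KDD*, 2025.

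[13] Z. Wang, X. Liu, S. Li, and J. C. S. Lui. Efficient explorative key-term selection strategies for conversational contextual bandits. *AAAI*, 2023.

[14] T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.

[15] X. Zhang, H. Xie, H. Li, and J. C. S. Lui. Conversational contextual bandit: Algorithm and application. *WWW*, 2020.

## A Technical Lemmas for Ridge Regression and Questions

Define

$$e_j=z_j^\top\delta_j,\qquad w_j=\|z_j\|_{V_j^{-1}},\qquad\pi_j=\frac{e_j^2}{1+w_j^2},\qquad\omega_j=\frac{w_j^2}{1+w_j^2}.$$

Lemmas 1 and 2 use only the recursion

$$V_{j+1}=V_j+z_jz_j^\top,\qquad\widehat\theta_{j+1}=\widehat\theta_j+V_{j+1}^{-1}z_j(y_j-z_j^\top\widehat\theta_j),$$

so they hold from any starting pair $(V_1,\widehat\theta_1)$ with $V_1\succ0$.

**Lemma 1.** *For a vector $\vartheta$ determined at the start and a bounded stopping time $\tau$,*

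$$\mathbb E\|\vartheta-\widehat\theta_\tau\|_{V_\tau}^2+\mathbb E\sum_{j<\tau}\pi_j\le\mathbb E\|\vartheta-\widehat\theta_1\|_{V_1}^2+\mathbb E\sum_{j<\tau}\Big[\big(z_j^\top(\theta^*-\vartheta)\big)^2+\omega_j\Big].$$

PROOF. Expanding the square and using $z_j^\top V_{j+1}^{-1}z_j=\omega_j$ gives the classical identity (see [6])

$$\|\vartheta-\widehat\theta_{j+1}\|^2_{V_{j+1}}-\|\vartheta-\widehat\theta_j\|^2_{V_j}=(y_j-z_j^\top\vartheta)^2-\frac{(y_j-z_j^\top\widehat\theta_j)^2}{1+w_j^2}.$$

The noise has conditional variance at most one. So, given the past and $z_j$, the right side has mean at most $(z_j^\top(\theta^*-\vartheta))^2-\pi_j+\omega_j$. Sum over $j<\tau$. $\square$

**Lemma 2.** *For fixed $i\le j$, we have $\mathbb E\|\widehat\theta_j-\widehat\theta_i\|_{V_i}^2\le2\,\mathbb E\sum_{i\le l<j}(\pi_l+\omega_l)$.*

PROOF. Let $c_l=V_i^{1/2}V_{l+1}^{-1}z_l$, so that $V_i^{1/2}(\widehat\theta_j-\widehat\theta_i)=\sum_lc_le_l+\sum_lc_l\eta_l$. By the Sherman–Morrison formula,

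$$\sum_l(1+w_l^2)c_lc_l^\top=V_i^{1/2}(V_i^{-1}-V_j^{-1})V_i^{1/2}\preceq I .$$

Hence $\|\sum_lc_le_l\|^2\le\sum_l\pi_l$. Also $\|c_l\|^2\le\omega_l$, because $V_i\preceq V_{l+1}$. Orthogonality of martingale increments gives $\mathbb E\|\sum_lc_l\eta_l\|^2\le\mathbb E\sum_l\omega_l$. $\square$

**Lemma 3.** *Ask $m\ge64d$ probes at fixed times. Their Gram matrix satisfies $W\succeq\frac14\sigma^2mI$ with probability at least $1-e^{-m/32}\ge1/2$. Given the earlier history and all $m$ probe vectors, the least-squares error $\xi$ is centered, and $\mathbb E\phi(\xi)\le\mathbb E\phi(4W^{-1/2}G)$ for every convex Lipschitz $\phi$.*

PROOF. The matrix $W$ dominates the scatter matrix of the probes about their sample mean. That matrix has the law of $\sigma^2A^\top A$, where $A$ is an $(m-1)\times d$ standard Gaussian matrix. Lemma 10(i) with $r=\sqrt m/4$ gives the first claim.

Let $\eta$ be centered and 1-sub-Gaussian, and let $t\ge0$. The inequality $x_+\le e^{ux-1}/u$ with $u=t+1$ gives $\mathbb E(\pm\eta-t)_+\le e^{-(1+t^2)/2}$. On the other hand,

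$$\mathbb E(4G-t)_+\ge\frac{e^{-t^2/16}}{4\sqrt{2\pi}}\int_0^\infty xe^{-x^2/16}\,dx=\sqrt{2/\pi}\;e^{-t^2/16},$$

which is larger. As both variables are centered, $\eta$ is dominated by $4G$ in convex order.

Later probe vectors are independent of earlier noise, so conditioning on them preserves the noise assumption. In $\xi=W^{-1}\sum z_l\eta_l$, replace the noises by independent copies of $4G$, one at a time and starting from the last. $\square$

**Lemma 4.** *Let $\lambda=d$ and $\|v\|\le1$. If observation $j$ is steered toward $v$, then $(v^\top\delta_j)^2\le\frac C{\sigma^2\kappa}\mathbb E[\pi_j\mid\text{past}]$.*

PROOF. Let $S$ be the sign of $\bar v^\top\varepsilon$ for the perturbation used. By symmetry, $\mathbb E[Sz_j\mid\text{past}]=\gamma\bar v$. Here $\gamma=\sigma\mathbb E\max_{k\le K}|G_k|$ under random smoothing and $\gamma=\sigma\sqrt d$ under aimed smoothing. In both cases $\gamma^2\ge c\sigma^2\kappa$. Conditionally on the past, Cauchy–Schwarz and (1) give

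$$\gamma^2(\bar v^\top\delta_j)^2=(\mathbb E[Se_j])^2\le\mathbb E[\pi_j]\,\mathbb E[1+w_j^2]\le14\,\mathbb E[\pi_j].\qquad\square$$

The next lemma is an adaptive sensing bound in the spirit of [5].

**Lemma 5.** *Fix orthonormal vectors $f_{i,r}$ for $i\in[N]$ and $r\in[q]$, a vector $\mu$, and amplitudes $\alpha_i\ge0$ with average $\bar\alpha$. Let $\theta^*=\mu+\sum_i\alpha_if_{i,J_i}$, where the labels $J_i$ are independent and uniform on $[q]$. A procedure makes a bounded number of adaptive measurements, with standard Gaussian noise and energy $\mathcal E=\sum\|z_j\|^2$. It outputs distributions $p_1,\dots,p_N$ on $[q]$. Then for every $\beta>0$,*

$$\mathbb E\frac1N\sum_ip_i(J_i)\le\frac1q+\frac{\mathbb E\mathcal E}{N\beta}+\frac{\bar\alpha}2\sqrt{\frac\beta q}.$$

PROOF. Fix $i$ and let $\mathcal E_i=\sum_{j,r}(z_j^\top f_{i,r})^2$. Modify the procedure so that it aborts, with output $p_i=0$, just before $\mathcal E_i$ would exceed $\beta$. This happens with probability at most $\mathbb E\mathcal E_i/\beta$.

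Let $\mathbb P_r$ be the joint law of the other labels and the modified run when $J_i=r$. Let $\mathbb P_0$ be this law when the $i$th summand of $\theta^*$ is deleted. By the chain rule,

$$\frac1q\sum_r\mathrm{KL}(\mathbb P_0\|\mathbb P_r)=\frac{\alpha_i^2}{2q}\mathbb E_0\mathcal E_i\le\frac{\alpha_i^2\beta}{2q}.$$

Pinsker's and Jensen's inequalities give $\frac1q\sum_r\mathbb E_rp_i(r)\le\frac1q+\frac{\alpha_i}2\sqrt{\beta/q}$. Add the abort probability, average over $i$, and use $\sum_i\mathcal E_i\le\mathcal E$. $\square$

## B Regret Analysis of Algorithm 1

Here $\lambda=d$. We have $\sum_j\omega_j\le\sum_j\log(1+w_j^2)=\log\det(V_{\rm end}/d)$. By (1) and Jensen's inequality, this has mean at most $d\log(1+14T)$. Put $D=d+d\log(1+14T)\le CdL$. Lemma 1 with $\vartheta=\theta^*$ gives

$$\mathbb E\|\delta_j\|_{V_j}^2\le D,\qquad\mathbb E\sum_j\pi_j\le D,\qquad\mathbb E\sum_j\omega_j\le D.\tag{2}$$

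The regret of round $t$, averaged over $g_t$, equals

$$\big(h_t(\theta^*)-H_t\big)+\mathbb E_{g_t}\,a_t^\top(\widetilde\theta_t-\theta^*).\tag{3}$$

If $a_t$ is observation $j$, then $|a_t^\top(\widetilde\theta_t-\theta^*)|\le\nu w_j\|g_t\|+|e_j|$ and $w_j\le1$. Summing over the arms, Cauchy–Schwarz and (2) give

$$\mathbb E\sum_t\big(\nu w_j\|g_t\|+|e_j|\big)\le\nu\sqrt{2DdT}+\sqrt{2DT}.\tag{4}$$

To control the first term of (3), define the deficit in band $i$ by

$$\Gamma_{t,i}=\frac1L\Big(h_t\big(\widehat\theta_{[t]}+LP_{t,i}\delta_{[t]}\big)-H_t\Big)_+ .$$

The function $h_t$ is convex and 1-Lipschitz. Hence $H_t\ge h_t(\widehat\theta_{[t]})$ and $\Gamma_{t,i}\le\|P_{t,i}\delta_{[t]}\|$.

**Lemma 6.** *Given $s$ and the history at the start of a full block, the vector $v$ computed by thread $i$ satisfies $\mathbb E(v^\top\delta_{[s]})^2\ge\frac12\Gamma_{s,i}^2$.*

PROOF. Drop the subscripts $s$ and $i$. Condition also on probe vectors that pass the test in Step 3, which happens with probability at least $1/2$. Write $\theta'=\theta^*+\xi$. By the choice of $u$,

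$$h(\widehat\theta+LP\delta+LP\xi)=u^\top(\widehat\theta+LP\xi)+Lv^\top\delta\le h(\widehat\theta+LP\xi)+Lv^\top\delta .$$

By Jensen's inequality, the left side has mean at least $h(\widehat\theta+LP\delta)$. The choice of $m$ ensures that

$$16L^2PW^{-1}P\preceq\frac{64L^2}{\sigma^2m}P\preceq\frac{\nu^2}{2\Lambda}P\preceq\nu^2V^{-1}.$$

The Gaussian mean of a convex function increases with the covariance. Lemma 3 therefore gives $\mathbb Eh(\widehat\theta+LP\xi)\le H$. Thus $L\,\mathbb E[v^\top\delta]\ge h(\widehat\theta+LP\delta)-H$, and the conditional second moment of $v^\top\delta$ is at least $\Gamma^2$. $\square$

**Lemma 7.** *For each thread $i$,*

$$\mathbb E\sum_{t\le T}\Gamma_{t,i}^2\le CDB_i\left(\frac1{\Lambda_i}+\frac1{\sigma^2\kappa m_i}\right).$$

PROOF. Consider consecutive full blocks $r-1$ and $r$. Let $Z_r$ be the sum of $\pi_j+\omega_j$ over all observations made during them. For each of the thread's $m_i$ steered observations $j$ in block $r$,

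$$v^\top\delta_{[s]}=v^\top\delta_j+v^\top(\widehat\theta_j-\widehat\theta_{[s]}).$$

Since $\|v\|\le1$ and $v$ lies in the range of $P_{s,i}$, we have $\|v\|^2_{V_{[s]}^{-1}}\le1/\Lambda_i$. Therefore

$$(v^\top\delta_{[s]})^2\le2(v^\top\delta_j)^2+\frac2{\Lambda_i}\|\widehat\theta_j-\widehat\theta_{[s]}\|^2_{V_{[s]}}.$$

The index $s$ is independent of everything before block $r$. Conditioning on it preserves the noise assumption, so Lemma 2 applies to the last term. Average over $j$, and apply Lemma 4 to the first term and Lemma 6 to the left side. This gives

$$\frac1{2B_i}\,\mathbb E\sum_{t\in\text{block }r-1}\Gamma_{t,i}^2\le C\left(\frac1{\sigma^2\kappa m_i}+\frac1{\Lambda_i}\right)\mathbb EZ_r .$$

By (2), $\sum_r\mathbb EZ_r\le4D$. At most $2B_i$ final rounds remain uncovered. Each has $\mathbb E\Gamma_{t,i}^2\le\mathbb E\|P_{t,i}\delta_{[t]}\|^2\le D/\Lambda_i$. $\square$

PROOF OF THEOREM 1. Call round $t$ *early* if $\lambda_{\min}(V_{[t]})<\Lambda_0=d\nu^2$. In each full block, the first $m_0$ probes of thread 0 add at least $dI$ to $V$ with probability at least $1/2$, independently across blocks. The expected number of early rounds is therefore at most $2\lceil\nu^2\rceil B_0\le CL^3\nu^2d^2/\rho$. Each costs at most 2.

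In any other round, $\delta_{[t]}-\sum_{i<L}P_{t,i}\delta_{[t]}$ lies in eigenspaces with eigenvalues at least $\Lambda_L\ge T$. Convexity and the Lipschitz property of $h_t$ give

$$h_t(\theta^*)-H_t\le\sum_{i<L}\Gamma_{t,i}+\frac{\|\delta_{[t]}\|_{V_{[t]}}}{\sqrt T}.$$

By (2), the last term contributes at most $\sqrt{DT}$ in total. The parameters satisfy

$$\frac{B_i}{\Lambda_i}\le\frac{CL^3d}{\rho\nu^2},\qquad\frac{B_i}{\sigma^2\kappa m_i}\le\frac{CLd}{\rho\kappa}.$$

Lemma 7 and Cauchy–Schwarz now yield

$$\mathbb E\sum_{t}\sum_{i<L}\Gamma_{t,i}\le Cd\sqrt{\frac T\rho}\left(\frac{L^3}\nu+\frac{L^2}{\sqrt\kappa}\right).$$

Combining this with (3) and (4) proves the theorem. $\square$

PROOF OF PROPOSITION 4(a) AND (b). In both parts, ask only probes and take $\lambda=d$.

(a) Take $\nu=C\sqrt{d\log T}$. By Lemma 10(iii) and Markov's inequality for $\operatorname{tr}V_{\rm end}$, with probability at least $1-2/T$ we have $\|\delta_j\|_{V_j}\le\nu$ for all $j$. In any round with $\|\delta_{[t]}\|_{V_{[t]}}\le\nu$, the sampled value of the best arm is at least its true value with probability at least $\Pr(G\ge1)>1/7$. Hence

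$$h_t(\theta^*)-H_t\le7\,\mathbb E_{g_t}\big(h_t(\widetilde\theta_t)-h_t(\widehat\theta_{[t]})\big)_+\le7\nu\,\mathbb E_{g_t}\big[w_j\|g_t\|\big].$$

Now apply (3) and (4).

(b) Take $\nu=1$. When $\lfloor bt\rfloor\ge64d$, Lemma 3 gives $V_{[t]}\succeq\frac18\sigma^2btI$, except with probability $e^{-\lfloor bt\rfloor/32}$. The initial and exceptional rounds cost at most $Cd/b\le Cd^2/\rho$ in expectation. Any other round costs at most $2\|\widetilde\theta_t-\theta^*\|$, and $\mathbb E\|\widetilde\theta_t-\theta^*\|^2_{V_{[t]}}\le D+d$. Summing $C\sqrt{D/(\sigma^2bt)}$ over $t$ proves the claim. $\square$

## C Proofs of the Lower Bounds

PROOF OF PROPOSITION 4(c). Use the setting of Lemma 5 with $q=2$, $N=\lfloor d/2\rfloor$ and $\mu=0$. The arms are $N^{-1/2}\sum_if_{i,r_i}$ for $r\in[2]^N$. Arms and questions together have expected energy at most $A=(1+13\rho)T$.

Take $\alpha_i=\alpha=\frac18\sqrt{N/A}$, so that $\|\theta^*\|\le1$, and take $\beta=8A/N$. Let $p_i$ be the empirical distribution of $r_i$ over the recommended arms. Lemma 5 bounds the expected fraction of correct labels by $3/4$. The expected regret is thus at least $T\alpha\sqrt N/4=NT/(32\sqrt A)$. $\square$

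Proposition 4(c) already implies Theorems 2 and 3 when $d$ is bounded. It also implies Theorem 2 when $\rho\log d\ge c$, and Theorem 3 when $\rho\log K\ge c$. We may therefore assume that $d$ is large and that the relevant product is below a small constant. In particular, $\Pr(Q>T)\le0.01$.

### C.1 The Hard Instance

Split the coordinates as $\mathbb R^d=U\oplus F\oplus\mathbb R\mathbf e$, where $\mathbf e$ is a coordinate vector and $\dim F=d_F=\lceil10^{-6}d\rceil$. Let $N$ and $\ell$ be positive integers with

$$\frac{800\,TN\log d}{d_F^2}\le\ell\le\frac T{4d}.\tag{5}$$

Put $q=\lfloor(\dim U-1)/N\rfloor$ and $\Delta=\sqrt{Nq/(2\ell)}$. Condition (5) forces $N\le10^{-12}d$, and so

$$q\ge10^6,\qquad d/4\le\ell\Delta^2\le d/2,\qquad\ell\ge800T/d^2\ge800d^2 .$$

**User.** Draw $\theta^*$ from $\mathcal N(0,I/\ell)$ on $U$. Set it to $0$ on $F$ and to $\Delta/4$ along $\mathbf e$.

**Warm-up.** Present singleton arm sets. Each coordinate vector outside $F$ appears $\ell$ times, and each one in $F$ appears $\ell'=\lfloor T/(4d_F)\rfloor\ge\ell$ times. This takes at most $T/2$ rounds. Let $\bar y\in U$ be the vector of average rewards of the coordinates of $U$.

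**Hidden labels.** As a function of $\bar y$, choose mutually orthogonal $q$-dimensional subspaces $U_1,\dots,U_N$ of $U\cap\bar y^\perp$. Let $\alpha_i$ be the length of the projection of $\theta^*$ on $U_i$. Draw independent uniform labels $J_i\in[q]$. Let $f_{i,J_i}$ be the direction of that projection, and complete it uniformly at random to an orthonormal basis $(f_{i,r})_{r\in[q]}$ of $U_i$.

**Second phase.** All remaining rounds offer the same arm set, which has two parts.

- The *trap arms* are $(u_r-\mathbf e)/\sqrt2$ for $r\in[q]^N$, where $u_r=N^{-1/2}\sum_if_{i,r_i}$.
- The *decoys* are a finite set of unit vectors in $F$ such that $\max_xx^\top v\ge\|v\|/2$ for every $v\in F$. They have value zero.

The $U$-component of $\theta^*$ equals $\bar y/2+\zeta$, where $\zeta\sim\mathcal N(0,I/(2\ell))$ is independent of the warm-up arm rewards. Given those rewards, the projections of $\theta^*$ on the $U_i$ are thus independent, centered, isotropic Gaussians. They are also independent of the remainder $\mu=\theta^*-\sum_i\alpha_if_{i,J_i}$. Each basis is therefore uniformly distributed, whatever the value of its label. Consequently:

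$$\text{given the warm-up arm rewards, the bases, }\alpha\text{ and }\mu,\text{ the labels are independent and uniform.}\tag{6}$$

Let $(V^\circ,\theta^\circ)$ be the ridge statistics of the warm-up arms alone. Let $\mathcal B$ be the event that

$$\|\theta^*\|\le1,\qquad\|\alpha\|\le2\Delta,\qquad N^{-1/2}\sum_i\alpha_i\ge\Delta/2,\qquad\mathbf e^\top\theta^\circ\ge\Delta/8 .$$

We have $\mathbb E\|\theta^*\|^2\le2d/\ell$ and $\|\alpha\|^2/\Delta^2\sim\chi^2_{Nq}/(Nq)$. The last two variables have means at least $\Delta/\sqrt2$ and $\Delta/5$ respectively, and variances at most $1/\ell\le4\Delta^2/d$. Hence $\Pr(\mathcal B)\ge0.99$ for large $d$.

On $\mathcal B$, the trap arm with $r=J$ has value at least $\Delta/(4\sqrt2)$. It therefore suffices to prove

$$\Pr\big(\mathcal B\text{ holds and at most }T/4\text{ trap pulls occur}\big)\ge1/2.\tag{7}$$

Indeed, this event forces at least $T/4$ decoy pulls. By averaging, some fixed $\theta^*$ in the unit ball then has

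$$\mathbb ER(T)\ge cT\Delta\ge c'T\sqrt{d/\ell}.\tag{8}$$

**Reordering the data.** When applying Lemma 1, we start from $(V^\circ,\theta^\circ)$. We treat $\theta^*$, the warm-up arm rewards, the bases and the labels as determined at the start. We then feed in all questions and second-phase arms in their actual order. Their noises remain independent standard Gaussians, and the recursion agrees with the learner's throughout the second phase. Since $V_j\succeq V^\circ$,

$$\omega_j\le\|z_j\|^2/\ell\ \text{ for every }j,\qquad\sum_{\text{decoy pulls}}\omega_j\le T/\ell'\le8d_F.\tag{9}$$

### C.2 No Inflation Overcomes the Decoys

Call a second-phase round *lucky* if the question energy so far is at most $T$ and the learner pulls a trap arm $x$ with $x^\top\widehat\theta_{[t]}<0$.

**Lemma 8.** *Given everything before the draw of $g_t$, round $t$ is lucky with probability at most $2d^{-3}$. Given the starting data, the expected number of lucky rounds is thus at most $2T/d^3\le\ell/d$.*

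PROOF. Write $V=V_{[t]}$, and let $\Pi_F$ project onto $F$. In a lucky round, the chosen trap arm scores at least as high as every decoy. Hence

$$\nu_t\max_{\text{trap }x}x^\top V^{-1/2}g_t>\tfrac12\|\Pi_F\widetilde\theta_t\|.\tag{10}$$

This is impossible if $\nu_t=0$, so assume $\nu_t>0$.

There are at most $d^N$ trap arms, and $V\succeq\ell I$. By a union bound and (5), except with probability $d^{-3}$, the left side of (10) is at most

$$\nu_t\sqrt{8N\log d/\ell}\le\nu_td_F/(10\sqrt T).$$

If the question energy is at most $T$, then $\operatorname{tr}V\le3T$. The principal block $V_{FF}$ then has $n\ge d_F/2$ eigenvalues that are at most $6T/d_F$. Let $\Pi$ project onto their eigenvectors. The covariance of $\Pi_F\widetilde\theta_t$ is

$$\nu_t^2(V^{-1})_{FF}\succeq\nu_t^2(V_{FF})^{-1}\succeq\frac{\nu_t^2d_F}{6T}\,\Pi .$$

By Lemma 10(ii), $\|\Pi_F\widetilde\theta_t\|^2\ge\nu_t^2d_F^2/(24T)$, except with probability $e^{-n/16}\le d^{-3}$. In that case the right side of (10) is at least $\nu_td_F/(10\sqrt T)$. $\square$

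### C.3 Proof of Theorem 2

Questions can move the ridge estimate and cause trap pulls, which in turn reveal information about the labels. The next lemma shows that this feedback does not let the learner escape.

**Lemma 9.** *Let $\epsilon=10^{-5}$. Suppose that (5) holds, $N\ge10^6\epsilon^{-3}$ and $13\rho T\le\epsilon^3N\ell$. Then (7) holds.*

PROOF. Let $n=\lceil\epsilon^3N\ell\rceil$, so that $10^6\ell\le n\le T/4$. Stop the run after the $n$th trap pull, if there is one. Up to this point, questions and trap pulls have expected energy at most $2n\le4\epsilon^3N\ell$.

*Step 1: the pulled labels are mostly wrong.* Let $p_i$ be the empirical distribution of $r_i$ over the $n$ trap pulls, or the uniform distribution if there are fewer. Put $M=\frac1N\sum_ip_i(J_i)$.

Condition on the variables in (6). A procedure that knows them can simulate the learner from round 1, making measurements only for questions and trap pulls. It replays the warm-up arm rewards, and it generates the decoy rewards itself, since they are pure noise.

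Apply Lemma 5 with $\beta=\epsilon^2\ell$, and average using $\mathbb E\bar\alpha\le\sqrt{q/(2\ell)}$. This gives $\mathbb EM\le10^{-6}+4\epsilon+\epsilon/2\le5\epsilon$. Therefore $\Pr(M\ge1/512)\le0.03$.

*Step 2: the sampler cannot pull many wrong arms.* Call a trap pull *poor* if fewer than $N/256$ of its labels are correct. On $\mathcal B$, a poor pull satisfies

$$u_r^\top\theta^*=N^{-1/2}\sum_{i:\,r_i=J_i}\alpha_i\le\|\alpha\|/16\le\Delta/8,$$

so its value is at most $-\Delta/(8\sqrt2)$. If also $Q\le T$ and the round is not lucky, its estimated value is nonnegative. Such a pull has $\pi_j\ge\Delta^2/256\ge d/(1024\ell)$.

The warm-up design is fixed, so $\mathbb E\|\theta^*-\theta^\circ\|^2_{V^\circ}\le\lambda\mathbb E\|\theta^*\|^2+d\le2d$. Lemma 1 with $\vartheta=\theta^*$, together with (9), gives for the stopped run

$$\mathbb E\sum_j\pi_j\le2d+8d_F+2n/\ell\le3d .$$

Let $Y$ count the poor pulls of the stopped run on $\mathcal B\cap\{Q\le T\}$, and let $Y=0$ elsewhere. With Lemma 8, we get $\mathbb EY\le3072\ell+\ell/d$. Hence $\Pr(Y\ge n/2)\le0.01$.

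*Step 3: conclusion.* If $n$ trap pulls occur and fewer than half are poor, then $M\ge1/512$. So with probability at least $0.94$, the event $\mathcal B$ holds and fewer than $n$ trap pulls occur. $\square$

PROOF OF THEOREM 2. For a sufficiently large constant $C_0$, take

$$N=\left\lceil C_0\max\left\{1,\ d\sqrt{\rho/\log d}\right\}\right\rceil,\qquad\ell=\left\lceil\frac{800\,TN\log d}{d_F^2}\right\rceil .$$

Then $N\ge C_0$ and $N\ell\ge800C_0^2\rho T$. The upper bound in (5) holds because $d$ is large and $\rho\log d$ is small. Lemma 9 applies, and (8) gives

$$\mathbb ER(T)\ge cd\sqrt T\sqrt{\frac d{N\log d}}\ge c'd\sqrt T\min\left\{\sqrt{d/\log d},\ (\rho\log d)^{-1/4}\right\}.\qquad\square$$

### C.4 Proof of Theorem 3

We show that randomly smoothed questions cannot move the estimate far enough, however they are selected. For a sufficiently large constant $C_1$, take

$$N=1,\qquad\ell=\left\lceil\max\left\{\frac{800\,T\log d}{d_F^2},\ \frac{C_1\rho T\log K}{d_F}\right\}\right\rceil .$$

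Condition (5) holds because $d$ is large and $\rho\log K$ is small.

Let $\vartheta$ be $\theta^\circ$ with its $F$-coordinates set to zero. Its $U$-component is parallel to $\bar y$, and hence orthogonal to every $u_r$. On $\mathcal B$, every trap arm $x$ thus has $x^\top\vartheta\le-\Delta/(8\sqrt2)$. Since $V_j\succeq\ell I$ and $\ell\Delta^2\ge d/4$, on $\mathcal B$ we have

$$\|\vartheta-\widehat\theta_j\|_{V_j}^2<d/512\quad\Longrightarrow\quad x^\top\widehat\theta_j<0\ \text{ for every trap arm }x.\tag{11}$$

Let $\tau$ be the first index at which the premise of (11) fails, the question energy already spent exceeds $T$, or the run has ended. Set $\tau=1$ outside $\mathcal B$. Every trap pull before $\tau$ is lucky.

The vector $\psi=\theta^*-\vartheta$ vanishes on $F$. Its other coordinates are independent Gaussians with variance at most $1/\ell$. Its mean has length at most $\lambda\Delta/(4\ell)\le\ell^{-1/2}$. We now bound each contribution to the right side of Lemma 1.

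- **Starting value.** We have $\mathbb E\|\vartheta-\theta^\circ\|_{V^\circ}^2=\mathbb E\|\Pi_F\theta^\circ\|_{V^\circ}^2\le d_F$.
- **Decoy pulls.** These have $z_j^\top\psi=0$, so by (9) they contribute at most $8d_F$.
- **Trap pulls.** Each contributes at most $\|\psi\|^2+1/\ell$, which is determined by the starting data and has mean at most $2d/\ell$. By Lemma 8, they contribute at most 2 in expectation.
- **Questions.** The $K$ candidates for each question are independent of $\psi$. Conditioning on the candidates and applying Lemma 10(iv) gives
$$\mathbb E\max_k(\widetilde x_k^\top\psi)^2\le\frac{C\log K}\ell\,\mathbb E\max_k\|\widetilde x_k\|^2\le\frac{C'\sigma^2d\log K}\ell .$$
This bounds the selected candidate under any rule. Including the terms $\omega_j$, the questions contribute at most $C\rho T\log K/\ell\le d_F$.

Hence $\mathbb E\|\vartheta-\widehat\theta_\tau\|^2_{V_\tau}\le11d_F$. By Markov's inequality, the premise of (11) fails at $\tau$ with probability at most $0.02$. So with probability at least $0.96$, the event $\mathcal B$ holds and every trap pull in the whole run is lucky.

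By Lemma 8, more than $T/4$ lucky rounds occur with probability at most $8/d^3$. This proves (7). Substituting $\ell$ into (8) proves the theorem. $\square$

## D Technical Inequalities

**Lemma 10** (Standard facts).

*(i) (Davidson and Szarek [7], Theorem II.13.) For $n\ge d$ and $r>0$, an $n\times d$ standard Gaussian matrix has smallest singular value at least $\sqrt n-\sqrt d-r$ with probability at least $1-e^{-r^2/2}$.*

*(ii) (Anderson's inequality and the $\chi^2$ lower tail.) Let $X$ be Gaussian, with any mean and with covariance at least $s^2\Pi$, where $s>0$ and $\Pi$ is an orthogonal projection of rank $n$. Then $\Pr(\|X\|^2\le s^2n/2)\le\Pr(\chi_n^2\le n/2)\le e^{-n/16}$.*

*(iii) (Abbasi-Yadkori et al. [2], Theorem 2.) If $\|\theta^*\|\le1$, then with probability at least $1-p$, for all $j$,*

$$\|\delta_j\|_{V_j}\le\sqrt\lambda+\sqrt{2\log(1/p)+\log\det(V_j/\lambda)}.$$

*(iv) (Gaussian maxima.) Let $K\ge2$. If $X_1,\dots,X_K$ are Gaussian, with absolute means and standard deviations at most $s$, then $\mathbb E\max_kX_k^2\le Cs^2\log K$. For independent standard Gaussians, $\mathbb E\max_k|G_k|\ge c\sqrt{\log K}$.*
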